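# Composite Learning Control Without the Tracking-Error Term: Sharp Growth Limits With Application to Inverted Pendulums

Claude

*Autonomous unpublished manuscript*

**Abstract**—Composite learning control updates its estimate with a tracking-error term, which keeps the closed loop bounded, and a moving-window prediction error, which gives parameter convergence under interval excitation (IE). This paper determines when the prediction error can do both jobs. The setting is noise-free model reference control with matched, linearly parameterized uncertainty and no nonlinear damping. With unfiltered data and a constant learning rate, a law using only the current and best recorded windows achieves global tracking for all regressors with $\|\Phi(\mathbf x)\|\le g(\|\mathbf x\|)$ if and only if $\int^\infty s\,ds/\ln g(s)=\infty$. With an all-pole data filter of order $m\ge1$, the largest admissible degree of polynomial growth is exactly $1+1/m$. Learning rates that increase with the memory raise this degree toward $(2m+1)/(2m-1)$. Above that value, finite escape occurs for a class of laws that includes gradient and recursive least-squares laws on the filtered data. The positive results need no excitation and give exponential convergence under IE. For the inverted pendulum used to introduce composite learning, the prediction error alone suffices without the filter and fails with it.

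## I. Introduction

Composite adaptation feeds both tracking errors and prediction errors to a parameter estimator [1]. When the prediction error is formed from recorded data, parameter convergence no longer requires persistent excitation. This is the principle of concurrent learning [2], of the composite learning controller of Pan, Pan and Yu [3], and of later filtered designs [4]. The integral memory goes back to Kreisselmeier [5] and is surveyed in [6]. In [2]–[4], boundedness for arbitrary nonlinearities comes from the tracking-error term, which cancels a cross term in a Lyapunov function.

Without that term, the estimator is independent of the feedback design, but the plant may escape before it has been learned. Classical estimation-based designs therefore impose growth or structural conditions [7], [8], or strengthen the feedback by nonlinear damping [9]. Memory-based estimators have been combined with strengthened feedback [10], or with certainty-equivalence feedback under an excitation hypothesis [11]. Growth conditions can also be avoided by using the instantaneous unfiltered prediction error [12], [13], or by state-triggered jumps of the estimate [14]. Sharp growth exponents are known in discrete time [15], [16]. No sharp growth condition appears to have been published for the continuous-time learning term of [3].

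This paper proves the following limits. They are worst-case statements over all regressors with a given growth, and they do not depend on the plant order or the number of parameters. Here $\mu$ measures the size of the memory.

| Learning rate | Unfiltered data | Filter of order $m\ge1$, growth of degree $p$ |
|---|---|---|
| $\gamma$ | $\int^\infty s\,ds/\ln g(s)=\infty$ | $p\le1+1/m$ |
| $\gamma\mu^{\rho-1}$, $\rho>1$ | no restriction | $p\le1+2/(2m-1+1/\rho)$ |

The counterexamples apply to every law that obeys a corresponding bound on its update speed. The positive results rest on a bound for the path length of the estimate, obtained from the log-determinant argument of least-squares theory [17]. The integral test has the same form as Grigor'yan's test for non-explosion of Brownian motion [18], although that result is not used.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\partial:=d/dt$, and $*$ denotes convolution. Inequalities between symmetric matrices are in the semidefinite order. The letters $C$ and $c$ denote positive constants that may change from line to line.

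## II. Problem Formulation

As in [3], consider the plant
$$\dot{\mathbf x}=\Lambda\mathbf x+\mathbf b\big(W^{*T}\Phi(\mathbf x)+u\big),\tag{1}$$
where $\mathbf x\in\mathbb R^n$ is measured, $\mathbf b=[0,\dots,0,1]^T$, $W^*\in\mathbb R^N$ is unknown, and $\Phi\in\mathcal C^1$ is known. The reference model is $\dot{\mathbf x}_r=A_r\mathbf x_r+\mathbf b_rr$, with $A_r$ Hurwitz and $r$ bounded and piecewise continuous. Put $\mathbf e:=\mathbf x-\mathbf x_r$ and $\mathbf x_{re}:=[\mathbf x_r^T,r]^T$. The control law is
$$u=-\mathbf k_e^T\mathbf e+\mathbf k_r^T\mathbf x_{re}-\hat W^T\Phi(\mathbf x),\tag{2}$$
where $A:=\Lambda-\mathbf b\mathbf k_e^T$ is Hurwitz and $\mathbf b\mathbf k_r^T\mathbf x_{re}=(A_r-\Lambda)\mathbf x_r+\mathbf b_rr$. With $w:=W^*-\hat W$ and $\phi(t):=\Phi(\mathbf x(t))$, one obtains
$$\dot{\mathbf e}=A\mathbf e+\mathbf b\,\phi^Tw.\tag{3}$$

The signal $y:=\mathbf b^T(\dot{\mathbf x}-\Lambda\mathbf x)-u$ equals $\phi^TW^*$. Let $\pi$ be a Hurwitz polynomial of degree $m\ge0$ with $\pi(0)=1$, and define filtered data by
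$$\pi(\partial)\psi=\phi,\qquad\pi(\partial)\eta=y.\tag{4}$$
The filters start from rest, and these four signals are set to zero for $t<0$. For a window length $\tau_d>0$, define
$$\begin{gathered}\Theta(t):=\int_{t-\tau_d}^t\psi\psi^Td\tau,\qquad Y(t):=\int_{t-\tau_d}^t\psi\eta\,d\tau=\Theta(t)W^*,\\ \mu(t):=1+\max_{0\le\tau\le t}\operatorname{tr}\Theta(\tau).\end{gathered}\tag{5}$$

The case $m=0$ is the one analyzed in [3], where the derivative estimate is assumed exact. For $m\ge1$, $\eta$ is obtained from $\mathbf x$ and $u$ by proper filters. Unlike the implementation in [3], (4) filters both sides of the regression, so no approximation is involved.

**Definition 1** [2], [3]: The signal $\phi$ is of IE if $\int_{T_e-\tau_d}^{T_e}\phi\phi^Td\tau$ is positive definite for some $T_e\ge\tau_d$.

**Definition 2**: An *envelope* of $\Phi$ is a continuous nondecreasing function $g:[0,\infty)\to[2,\infty)$ with $\|\Phi(\mathbf x)\|\le g(\|\mathbf x\|)$ for all $\mathbf x$. The regressor has *growth of degree $p$* if it has an envelope $C(1+s)^p$.

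**Definition 3**: A learning law achieves *global tracking* if, for all $W^*$, $r$, $\mathbf x(0)$, $\mathbf x_r(0)$ and $\hat W(0)$, the solution exists on $[0,\infty)$, all signals are bounded, and $\mathbf e(t)\to\mathbf 0$.

The objective is to find the envelopes for which global tracking is achieved without using $\mathbf e$ in the update of $\hat W$.

## III. Learning Without the Tracking-Error Term

### A. Review of Previous Results

Let $P>0$ solve $A^TP+PA=-I$. Up to a projection and the choice of the Lyapunov equation, the law of [3] is
$$\dot{\hat W}=\gamma\big(\mathbf e^TP\mathbf b\,\phi+k_w\Omega w\big).\tag{6}$$
There, $\Omega$ is the current window $\Theta(t)$ until its smallest eigenvalue peaks, and is frozen afterwards. The product $\Omega w$ is computable by (5). The function $\mathbf e^TP\mathbf e/2+\|w\|^2/(2\gamma)$ is nonincreasing for every $\Omega(t)\ge0$ and every $\Phi$. Under IE it eventually decays exponentially.

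If the first term of (6) is removed, $\|w\|$ is still nonincreasing. However, its decrease measures the error of the present estimate on past data. It does not directly bound the signal $\phi^Tw$ that drives (3).

### B. Learning Law Design

For $t\in[i\tau_d,(i+1)\tau_d)$, $i=0,1,\dots$, let $(\Theta_e(t),Y_e(t))$ be the value of $(\Theta,Y)$ at the earliest maximizer of $\lambda_{\min}(\Theta)$ on $[0,i\tau_d]$. This is a causal version of the best window of [3]. For $\gamma>0$ and $\rho\ge1$, consider
$$\dot{\hat W}=\Gamma\big(Y+Y_e-\Omega\hat W\big),\qquad\Omega:=\Theta+\Theta_e,\qquad\Gamma:=\gamma\mu^{\rho-1}.\tag{7}$$
Thus $\dot w=-\Gamma\Omega w$, and $\rho=1$ gives a constant learning rate. The current window remains in use after a window has been stored.

Between storage times, the closed loop is a retarded equation with a locally Lipschitz right-hand side. It has a unique maximal solution on some $[0,t^*)$, and $t^*=\infty$ if $\mathbf x$ and $\hat W$ remain bounded. For $m\ge1$, define
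$$p_{m,\rho}:=1+\frac{2}{2m-1+1/\rho},\qquad p_{m,\infty}:=\frac{2m+1}{2m-1}.\tag{8}$$

**Theorem 1**: Consider (1) driven by (2) and (7). Global tracking is achieved in each of the following cases.

(a) $m=0$, $\rho=1$, and $\Phi$ has an envelope satisfying
$$\int_1^\infty\frac{s\,ds}{\ln g(s)}=\infty.\tag{9}$$

(b) $m=0$, $\rho>1$, and $\Phi\in\mathcal C^1$ is arbitrary.

(c) $m\ge1$, and $\Phi$ has growth of degree $p\le p_{m,\rho}$.

If in addition $\phi$ is of IE, then $\mathbf e$ and $w$ converge to zero exponentially.

Two lemmas precede the proof. Fix a maximal solution. In this subsection, constants may depend on the plant, the design, the reference and the initial data, but not on the intervals, indices or auxiliary parameters $\delta,h$ below.

Put $q:=w^T\Omega w$ and $D(J):=\int_J\Gamma q\,dt$. Since $\partial\|w\|^2=-2\Gamma q$,
$$\|w(t)\|\le\|w(0)\|,\qquad D([0,t^*))\le\|w(0)\|^2/2.\tag{10}$$
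Call $J=[t_a,t_b]\subset[0,t^*)$ *short* if it lies in one cell $[i\tau_d/2,(i+1)\tau_d/2]$. Then $\Theta_e$ is constant on $[t_a,t_b)$. For a short $J$ and $0<\delta\le1$, define
$$L:=\ln\Big(2+\frac{\mu(t_b)}{\delta}\Big),\qquad B:=\sqrt{L\Big(\frac{D(J)}{\Gamma(t_a)}+\delta\Big)},\qquad S:=\int_J\|\dot w\|\,dt.$$

**Lemma 1**: For every $\xi\in[0,\tau_d/2]$,
$$\int_J|\psi(t-\xi)^Tw(t)|\,dt\le CB.\tag{11}$$
Moreover,
$$S\le C\sqrt{L\big(D(J)+\Gamma(t_b)\delta\big)}.\tag{12}$$

*Proof:* Let $t_0:=t_a-\tau_d/2$. On $[t_0,t_b]$, define
$$M(t):=\delta I+\int_{t_0}^t\psi\psi^Td\tau,\qquad\ell:=\psi^TM^{-1}\psi=\partial\ln\det M.$$
Since $t_b-t_0\le\tau_d$, one has $M(\tau)\le\delta I+\Theta(t)$ whenever $t\in J$ and $t_0\le\tau\le t$. In particular, $\int_{t_0}^{t_b}\ell\,dt\le NL$.

Put $Q:=q+\delta(1+\|w(0)\|^2)$. For the same $\tau$ and $t$, the Cauchy–Schwarz inequality gives
$$\big(\psi(\tau)^Tw(t)\big)^2\le\ell(\tau)\,w(t)^TM(\tau)w(t)\le\ell(\tau)Q(t).\tag{13}$$
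The left side of (11) is therefore at most $(NL\int_JQ\,dt)^{1/2}$. As $\Gamma$ is nondecreasing, (11) follows.

Almost everywhere on $J$, (13) also yields
$$\dot Q=-2\Gamma\|\Omega w\|^2+\big(\psi(t)^Tw\big)^2-\big(\psi(t-\tau_d)^Tw\big)^2\le-2\Gamma\|\Omega w\|^2+\ell Q.$$
Divide by $Q$ and integrate over $[t_a,t_b)$. Since $\delta\le Q\le C\mu(t_b)$,
$$2\int_J\frac{\Gamma\|\Omega w\|^2}{Q}\,dt\le NL+\ln\frac{C\mu(t_b)}{\delta}\le CL.$$
Finally,
$$S^2=\Big(\int_J\Gamma\|\Omega w\|\,dt\Big)^2\le\int_J\Gamma Q\,dt\int_J\frac{\Gamma\|\Omega w\|^2}{Q}\,dt,$$
which proves (12). $\square$

The contribution of $J$ to the tracking error is
$$E(J):=\int_Je^{A(t_b-t)}\mathbf b\,\phi(t)^Tw(t)\,dt.$$

**Lemma 2**: If $m=0$, then $\|E(J)\|\le CB$. If $m\ge1$, $\|\phi\|\le G$ on $[0,t_b]$, and $0<h\le\min\{1,\tau_d/2\}$, then
$$\|E(J)\|\le Ch^{-m}B+CGh(1+S),\tag{14}$$
$$\|E(J)\|\le C\big(h^{1/2-m}\sqrt{\mu(t_b)}+Gh\big)(1+S).\tag{15}$$

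*Proof:* The case $m=0$ is (11) with $\xi=0$. Let $m\ge1$. For any Lipschitz $R:J\to\mathbb R^N$, integration by parts gives
$$\Big\|\int_Je^{A(t_b-t)}\mathbf b\,\dot R^Tw\,dt\Big\|\le C(1+S)\max_J\|R\|.\tag{16}$$
Fix a smooth $K\ge0$ with compact support in $(0,1)$ and integral one, and put $K_h(\xi):=K(\xi/h)/h$. Then
$$\phi=K_h*\phi+\dot R_0,\qquad R_0(t):=\int_0^hK_h(\xi)\int_{t-\xi}^t\phi(\tau)\,d\tau\,d\xi.$$
Since $\|R_0\|\le Gh$, the term $\dot R_0$ contributes at most $CGh(1+S)$ to $\|E(J)\|$.

The filter starts from rest, so $K_h*\phi=(\pi(\partial)K_h)*\psi$. The kernel $\pi(\partial)K_h$ is supported in $[0,h]$ and has $L^1$ norm at most $Ch^{-m}$. Fubini's theorem and (11) now give (14).

For (15), write $\pi(\partial)=1+\partial\,\pi_1(\partial)$, where $\pi_1$ has degree $m-1$. Then
$$K_h*\phi=K_h*\psi+\dot R_1,\qquad R_1:=(\pi_1(\partial)K_h)*\psi.$$
Both $K_h$ and $\pi_1(\partial)K_h$ have $L^2$ norm at most $Ch^{1/2-m}$, and $\int_{t-h}^t\|\psi\|^2d\tau\le\mu(t_b)$ on $J$. Hence $\|K_h*\psi\|$ and $\|R_1\|$ are at most $Ch^{1/2-m}\sqrt{\mu(t_b)}$ on $J$. Estimate the first term directly and the second by (16). $\square$

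*Proof of Theorem 1:* Let $\|v\|_P:=(v^TPv)^{1/2}$. There is $\alpha>0$ with $\|e^{At}v\|_P\le e^{-\alpha t}\|v\|_P$ for $t\ge0$. Cut any $[t',t'']\subset[0,t^*)$ at the cell boundaries. Variation of constants and a geometric series give
$$\|\mathbf e(t'')\|_P\le e^{-\alpha(t''-t')}\|\mathbf e(t')\|_P+C\max_J\|E(J)\|,\tag{17}$$
where $J$ ranges over the resulting short intervals.

*Step 1: Boundedness in case (b).* The function $\mu$ is continuous and nondecreasing. Split a short $J$ into intervals on which $2^i\le\mu\le2^{i+1}$, $i\ge0$. On the interval with index $i$, apply (10) and (11) with $\xi=0$ and $\delta=2^{-i(\rho-1)}$. Summation gives
$$\int_J|\phi^Tw|\,dt\le C\sum_{i\ge0}\sqrt{(i+1)2^{-i(\rho-1)}}\le C.$$
By (17), $\mathbf e$ is bounded.

*Step 2: Boundedness in cases (a) and (c).* Suppose that $\mathbf e$ is unbounded. The idea is that successive doublings of $\|\mathbf e\|_P$ would exhaust the finite budget in (10).

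For large $j$, let $t_j$ be the first time at which $\|\mathbf e\|_P=2^j$. By (17), there is a short $J_j\subset[t_j,t_{j+1}]$ with
$$\|E(J_j)\|\ge c\,2^j.\tag{18}$$
The numbers $D_j:=D(J_j)$ are summable by (10). On $[0,t_{j+1}]$, one has $\|\mathbf x\|\le C_02^j$ for a fixed $C_0$. Hence $\|\phi\|\le G_j:=g(C_02^j)$ there, and stability of the filter gives $\mu\le CG_j^2$.

In case (a), take $\delta=G_j^{-2}$, so that $L\le C\ln G_j$. Lemma 2 and (18) give
$$4^j\le C(D_j+G_j^{-2})\ln G_j\le C(D_j\ln G_j+1).$$
For large $j$, it follows that
$$D_j\ge\frac{c\,4^j}{\ln G_j}\ge c\int_{C_02^j}^{C_02^{j+1}}\frac{s\,ds}{\ln g(s)}.$$
By (9), this contradicts summability.

In case (c), one may take $p=p_{m,\rho}$. Define
$$\nu:=2-(2m-1)(p-1).\tag{19}$$
For this $p$, one has $\rho\nu=p-1$. Write $X:=2^j$ and take $\delta=X^{-2p(m+\rho)}$. On $J_j$,
$$G_j\le CX^p,\qquad L\le Cj,\qquad L\,\Gamma(t_b)\,\delta\le C.$$

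Call $j$ *quiet* if $jD_j\le1$. For quiet $j$, (12) gives $S\le C$. Take $h=\varepsilon X^{1-p}$, which is admissible for large $j$. Fix $\varepsilon>0$, independently of $j$, so small that for quiet $j$ the terms containing $Gh$ in (14) and (15) are at most half the right side of (18).

For every large quiet $j$, (15) then gives
$$\mu(t_{j+1})\ge cX^2h^{2m-1}\ge cX^\nu.\tag{20}$$
Likewise, (14) gives $X^{2-2m(p-1)}\le Cj\big(D_j/\Gamma(t_j)+\delta\big)$. The term $j\delta$ is negligible compared with the left side, and $2-2m(p-1)=-(\rho-1)\nu$. Therefore
$$jD_j\ge c\,\Gamma(t_j)X^{-(\rho-1)\nu}.\tag{21}$$

If $j-1$ and $j$ are both quiet, (20) at index $j-1$ gives $\Gamma(t_j)\ge cX^{(\rho-1)\nu}$. Then (21) gives $D_j\ge c/j$. If either index is not quiet, then $D_{j-1}+D_j\ge1/j$. Thus $D_{j-1}+D_j\ge c/j$ for all large $j$, which again contradicts summability.

*Step 3: Convergence.* In all three cases, $\mathbf e$ and $w$ are bounded. Hence $t^*=\infty$ and all signals, including $\mu$ and $\Gamma$, are bounded. By (10), $D([t,\infty))\to0$. For fixed $\delta$ and $h$, the two lemmas give
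$$\limsup_{t\to\infty}\ \sup_{\text{short }J\subset[t,\infty)}\|E(J)\|\le Ch^{-m}\sqrt{\delta\ln(2+C/\delta)}+Ch.$$
Letting $\delta\to0$ and then $h\to0$ shows that the left side is zero. By (17), $\mathbf e\to\mathbf 0$.

Finally, let $\phi$ be of IE. If $v^T\Theta(T_e)v=0$, then $v^T\psi$ vanishes on that window. So does $v^T\phi=\pi(\partial)v^T\psi$, and hence $v=0$. Thus $\sigma:=\lambda_{\min}(\Theta(T_e))>0$, and $\Omega\ge\sigma I$ for $t\ge T_e+\tau_d$. From then on, $\|w\|$ decays at rate at least $\gamma\sigma$. Since $\phi$ is bounded and $A$ is Hurwitz, (3) gives exponential convergence of $\mathbf e$. $\square$

### C. Finite Escape Beyond the Limits

Now consider any rule that generates a locally absolutely continuous $\hat W$, and whose closed-loop solutions exist and continue while $\mathbf x$ and $\hat W$ remain bounded.

**Definition 4**: Such a law has *order $\rho$* if, for some constant $c_0$,
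$$\|\dot{\hat W}\|\le c_0\,\mu^\rho.\tag{22}$$
It is *regular* if, for some nondecreasing finite-valued function $\kappa$,
$$\|\dot{\hat W}\|\le\kappa(\mu)\big(1+\|\psi\|^2\big).\tag{23}$$
These bounds are required only for almost all $t\le\tau_d$, and only until $\|\hat W(t)-\hat W(0)\|$ reaches one. The constant $c_0$ and the function $\kappa$ may depend on $W^*$, $\hat W(0)$, the design and any prerecorded data, but not on $\mathbf x(0)$.

The law (7) has order $\rho$. This remains true with the projection of [3], with exponential forgetting in place of the window, or with an exciting data set supplied at $t=0$.

Gradient and recursive least-squares laws for $\eta=\psi^TW^*$ are regular, whether normalized or not. So is every law whose right-hand side is a locally bounded function of $(\hat W,\Theta,Y,\Theta_e,Y_e,\mu)$. This includes the mixing step of [19] applied to (5). The composite law (6) and the jump law of [14] are not covered.

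**Theorem 2**: Let $n$, $A$, $\pi$ and $\tau_d$ be arbitrary, and let $N=1$, $r\equiv0$, $\mathbf x_r\equiv\mathbf 0$ and $w(0)>0$. Consider one of the following classes of regressors and laws.

(a) $m=0$; regressors with a given envelope $g$ that violates (9); laws of order one.

(b) $m\ge1$; regressors with growth of a given degree $p>p_{m,\rho}$; laws of order $\rho\ge1$.

(c) $m\ge1$; regressors with growth of a given degree $p>p_{m,\infty}$; regular laws.

In each case, the class contains a regressor $\Phi\in\mathcal C^1$ with the following property. For every law in the class, solutions of (1), (2) with $\mathbf x(0)=s_0\mathbf b$ escape to infinity in finite time whenever $s_0$ is large enough.

*Proof:* Take $\Phi(\mathbf x)=\varphi(x_n)$. The function $\varphi$ is specified below for $s\ge1$ and is cut off smoothly to vanish for $s\le1/2$. In each case, $\varphi(s)/s\to\infty$ and $\int_1^\infty ds/\varphi(s)<\infty$. Constants in this proof do not depend on $s_0$.

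Write $s:=x_n$, and let $\mathbf x'$ collect the other states. Let $[0,t_1)\subset[0,t^*)$ be the largest initial interval on which
$$s>s_0/2,\qquad\|\mathbf x'\|<s,\qquad|w-w(0)|<\min\{1,w(0)/2\}.\tag{24}$$
For large $s_0$, (3) gives $\dot s\ge w(0)\varphi(s)/2-Cs\ge c\,\varphi(s)$ on this interval. Thus $s$ increases, and
$$dt\le C\,ds/\varphi(s),\qquad\|\phi\|\,dt\le C\,ds.\tag{25}$$
In particular, $t_1\to0$ as $s_0\to\infty$. For large $s_0$, one therefore has $t_1<\tau_d$ and $\|\mathbf x'(t)\|\le Ct_1s(t)\le s(t)/2$.

It suffices to prove that
$$Z:=\int_0^{t_1}\|\dot{\hat W}\|\,dt\to0\quad\text{as }s_0\to\infty.\tag{26}$$
Indeed, all inequalities in (24) then hold with a margin, so $t_1=t^*<\infty$. The continuation property forces $s\to\infty$.

In case (a), define
$$H(s):=\int_s^\infty\frac{d\xi}{\ln g(\xi/2)},\qquad U(s):=\int_0^s\frac{d\xi}{H(\xi)},\qquad\varphi:=\exp U.$$
Since (9) fails, $H$ is finite and
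$$\int_0^\infty H\,ds=\int_0^\infty\frac{\xi\,d\xi}{\ln g(\xi/2)}<\infty.$$
The function $H$ is positive and decreasing. Hence $U$ is convex and $\varphi$ grows at least exponentially. Restricting the integral for $H$ to $[s,2s]$ gives $H(s)\ge s/\ln g(s)$. Consequently $U(s)\le s/H(s)\le\ln g(s)$, so $g$ is an envelope of $\Phi$.

By (25), $\mu\le1+C\int_{s_0}^s\varphi\,d\xi$. Convexity gives $U(s)-U(\xi)\ge(s-\xi)/H(\xi)$. Using (22) and Fubini's theorem,
$$Z\le Ct_1+C\int_{s_0}^\infty\!\int_\xi^\infty e^{U(\xi)-U(s)}\,ds\,d\xi\le Ct_1+C\int_{s_0}^\infty H(\xi)\,d\xi\to0.$$

In cases (b) and (c), lowering $p$ only shrinks the class of regressors. Keeping $p$ above the relevant threshold, one may therefore assume that $(m-1)(p-1)<1$. In case (b), one may also assume that $p<p_{m,\infty}$. Take $\varphi(s)=s^p$, and define $\nu$ by (19).

The impulse response of $1/\pi$ is bounded in absolute value by $Ct^{m-1}$. By (25), the time elapsed since $x_n$ passed a level $\xi$ is at most $C\xi^{1-p}$. Therefore
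$$\|\psi\|\le C\int_{s_0}^s\xi^{-(m-1)(p-1)}\,d\xi.\tag{27}$$
The right side is at most $Cs^{1-(m-1)(p-1)}$. Another use of (25) gives
$$\mu-1\le\int_0^t\|\psi\|^2d\tau\le C\int_{s_0}^s\xi^{\nu-1}\,d\xi.\tag{28}$$

In case (b), $\nu>0$, so $\mu\le Cs^\nu$. The condition $p>p_{m,\rho}$ is equivalent to $\rho\nu<p-1$. Hence $Z\le C\int_{s_0}^\infty s^{\rho\nu-p}\,ds\to0$.

In case (c), $\nu<0$, so the right side of (28) is at most $Cs_0^\nu$. For large $s_0$, this gives $\mu\le2$ and $Z\le\kappa(2)(t_1+Cs_0^\nu)\to0$. $\square$

Theorems 1 and 2 establish the table in Section I, including its boundary cases. For example, when $m=0$ and $\rho=1$, an envelope that equals $\exp(s^2(\ln s)^a)$ for large $s$ is admissible exactly when $a\le1$. Also, $p_{m,\rho}\uparrow p_{m,\infty}$ as $\rho\to\infty$. Hence $(2m+1)/(2m-1)$ is the supremum of the degrees that regular laws can handle, and the family (7) handles every smaller degree.

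## IV. Application to Inverted Pendulum

The pendulum of [2], [3] is
$$\dot x_1=x_2,\qquad\dot x_2=W^{*T}\Phi(\mathbf x)+u,\qquad\Phi(\mathbf x)=\big[\sin x_1,\ |x_2|x_2,\ e^{x_1x_2}\big]^T,$$
with $W^*=[1,-1,0.5]^T$. Let the reference model and the gains in (2) be those of [3].

**Corollary 1**:

(a) For $m=0$, the law (7) with any constant learning rate achieves global tracking, with exponential convergence under IE.

(b) For $m\ge1$ and any fixed bounded reference, every regular law with $\hat W(0)=0$ has finite escape from $\mathbf x(0)=[2,s_0]^T$ for all large $s_0$.

(c) Suppose that the exponential component is deleted from the model. For $m=1$, the law (7) with any constant learning rate achieves global tracking. For $m\ge2$, zero reference and $w_2(0)>0$, every regular law has finite escape from $\mathbf x(0)=s_0\mathbf b$ for all large $s_0$.

*Proof:* For (a), $g(s)=2e^{s^2}$ is an envelope and satisfies (9).

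For (b), write $s:=x_2$. Let $[0,t_1)$ be the largest initial interval on which $s>s_0/2$, $1<x_1<3$ and $\|\hat W\|<1/4$. There $w_3\ge1/4$, so for large $s_0$,
$$\dot s\ge\tfrac14e^{x_1s}-Cs^2\ge\tfrac18e^{x_1s}\ge\tfrac18e^s,\qquad\|\phi\|\le C\dot s.$$
The impulse response of the filter is bounded, so $\|\psi\|\le Cs$. Hence $t_1$, $\sup|x_1-2|$ and $\int_0^{t_1}\|\psi\|^2dt$ are all at most $C\int_{s_0}^\infty s^2e^{-s}ds$, which tends to zero. By (23), $\sup\|\hat W\|\to0$ as well. The three inequalities thus hold with a margin, so $t_1=t^*<\infty$ and $s\to\infty$.

For (c), the growth has degree $2=p_{1,1}$, and Theorem 1(c) gives the first claim. For the second, use (24) with its last inequality replaced by $\|w-w(0)\|<\min\{1,w_2(0)/2\}$. The term $w_1\sin x_1$ is bounded, so (25) and (27) hold with $\varphi(s)=s^2$ and $p=2$. As $m\ge2$, (27) gives $\|\psi\|\le C\ln s$. Thus
$$\int_0^{t_1}\|\psi\|^2dt\le C\int_{s_0}^\infty\frac{(\ln s)^2}{s^2}\,ds\to0,$$
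and (23) yields (26). $\square$

Adding the tracking-error term of (6) to (7) restores boundedness in all these cases, by the Lyapunov argument recalled in Section III-A.

## V. Conclusion

For noise-free plants with matched, linearly parameterized uncertainty, this paper has determined the regressor growth up to which the moving-window prediction error can replace the tracking-error term of composite learning. At a constant learning rate, the limit is the integral test (9) for unfiltered data, and the degree $1+1/m$ for an all-pole filter of order $m$. Increasing learning rates approach the degree $(2m+1)/(2m-1)$, and no regular law exceeds it. Whether some regular law handles exactly that degree is not settled here. Disturbances and unmatched uncertainty also remain to be studied.
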